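# List Decoding of Camera Locations from Adversarial Pools of Translation Directions on Sparse Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated structures give an image pair several plausible translation directions, and the wrong ones can be as consistent across the viewing graph as the right ones. We study what can be recovered when each edge carries a pool of at most $L$ candidate directions and an adversary chooses the wrong candidates. We assume that the edges with a correct candidate have edge expansion $\alpha>0$, that the cameras are bounded and not concentrated near lines or conics, and that the viewing graph is a sufficiently strong spectral expander. The graph may have bounded degree and no short cycles. A deterministic polynomial-time algorithm then returns a bounded number of solutions, each listing at most $5L/\alpha$ poses per camera. One solution contains all but an $\varepsilon$-fraction of the true poses, up to a similarity, with error proportional to the inlier noise. If the degree is at least logarithmic and the locations are random and independent of the wrong candidates, the output reduces to at most $5L/\alpha$ whole scenes, one of which is accurate at every camera. This number is optimal up to a constant factor. Both results allow any fixed positive fraction of correct candidates, and both cover unknown rotations. The constants are large and are not optimized.

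## 1 Introduction

Global structure-from-motion (SfM) places all cameras at once from measurements on the edges of a viewing graph. Two images do not reveal the length of their baseline. Once rotations are known, an edge $(i,j)$ with camera centers $y_i,y_j\in\mathbb R^3$ provides only the unoriented direction

$$g_{ij}=\pm\frac{y_j-y_i}{\|y_j-y_i\|}.$$

On a building with repeated windows, the matches of one image pair can support several directions, and the best-supported one may be wrong. Chen, Wang and Shi [1] address this with TriDE. It keeps a pool of candidates on each edge and chooses among them by the coplanarity of camera triangles. Their recovery theorem needs anchor edges that are already correct and have more keypoint support than the other edges. It also needs well-distributed anchored triangles on every edge. They leave open adversarial, self-consistent errors, and they name the dependence on triangles as a limitation.

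This leaves a basic question about candidate pools. Can the graph find the true scene when nothing on an individual edge distinguishes the correct candidate, and most candidates are wrong?

A single answer is impossible, since the pools may contain several complete scenes. Even a short list of scenes is impossible in general: with four candidates per edge, $2^n$ placements of $n$ cameras can explain the data exactly (Section 6). We show that, for well-spread cameras on a strong expander, the remaining ambiguity has a simple form. After one choice among boundedly many global alternatives, almost every camera has only $O(L/\alpha)$ possible poses.

We compute these poses with an algorithm called PoolDec. It alternates between lists of poses and whole scenes, and each round doubles the precision. Its analysis rests on a rigidity theorem: two scenes that explain a common positive fraction of the edges nearly coincide, up to a similarity, on a positive fraction of the cameras. This lets us discard all but a few scenes in each round without losing the true one.

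## 2 Related Work

ShapeFit [2] and least unsquared deviations (LUD) [3, 4] recover locations exactly from adversarially corrupted directions. Cycle-Sync [5] improves their bounds through triangle consistency. On random graphs, these guarantees need degree at least of order $\sqrt{n\log n}$ and a vanishing fraction of corrupted edges at each camera [5, Table 1]. TriDE [1] needs degree of the same order. It tolerates many weak edges because its support-gap assumption identifies the reliable ones.

Several candidates per edge have been studied in group synchronization [6, 7], and Cucuringu and Tyagi [8] pose a list-synchronization problem for angles. In those problems, a candidate and one endpoint determine the other endpoint, so hypotheses can be composed along paths. A translation direction confines the other endpoint only to a line, and no such composition is available.

Our form of guarantee follows list-decodable learning [9] and list recovery of codes. The closest algorithmic work is by Srivastava and Tulsiani [10], who decode expander codes over a fixed alphabet by enumerating a bounded description of the unknown word. Our finite selection step uses subspace enumeration [11] with a threshold-rank bound of the kind proved in [12, 13]. We include its short proof and do not claim it as new. Applied directly to a grid of poses, these tools need the graph to expand more strongly as the grid gets finer. Our graph condition does not depend on the precision.

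Conics enter through the theorem of Bolker and Roth [14] on bipartite frameworks. Krivelevich, Lew and Michaeli [15] prove generic bar-joint rigidity of expanders. We need a quantitative statement for directions, at given locations, on a subgraph chosen by an adversary.

This paper makes three contributions.

1. We prove list recovery from adversarial candidate pools on sparse expanders, with error linear in the noise and without anchors or triangles (Theorem 1).
2. When the wrong candidates do not concentrate, we recover every camera with a list of scenes of optimal size up to a constant (Theorem 2).
3. We prove that any positive fraction of the edges of a strong expander stably determines linearly many well-spread cameras (Theorem 3). Planar layouts, where triangle coplanarity carries no information, are allowed.

## 3 Problem Setup

**Graph.** Let $G=(V,E)$ have $n$ vertices, and let $W$ be its adjacency matrix divided by $d$. We call $G$ a *$(d,\lambda)$-expander* if all degrees are at most $2d$ and

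$$\|W-\mathbf 1\mathbf 1^\top/n\|\le\lambda .$$

Examples are complete graphs and, with high probability, Erdős–Rényi graphs of mean degree $d\ge C(\lambda)\log n$. The nonbipartite Ramanujan graphs of [16] have $\lambda\le 2/\sqrt d$ and, for fixed $d$, girth of order $\log n$. For $F\subseteq E$, let $e_F(X,Y)$ count the ordered pairs in $X\times Y$ joined by an edge of $F$.

**Poses.** Take $\Gamma=\{I\}$ when rotations are known and directions are expressed in the world frame, as in [1]. Take $\Gamma=\mathrm{SO}(3)$ when they are unknown. A *pose* is a pair $(R,y)\in\Gamma\times\mathbb R^3$. The distance between two poses is $\max\{\|R-R'\|,\|y-y'\|\}$, with the operator norm on matrices. A *scene* $p$ gives each camera a pose $p_i=(R_i,y_i)$. Write $\mathbb B_r$ for the ball of radius $r$ about the origin.

**Candidates.** Each edge has a pool of at most $L$ candidates, possibly empty. A candidate on $(i,j)$ is a pair $c=(Q,g)\in\Gamma\times\mathbb S^2$, read on $(j,i)$ as $(Q^\top,Q^\top g)$. Its residual is

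$$r_c(p_i,p_j)=\max\big\{\|R_j-R_iQ\|,\ \|(y_j-y_i)\times R_ig\|,\ \|(y_j-y_i)\times R_jQ^\top g\|\big\}.$$

This does not depend on the orientation of the edge. For known rotations it equals $\|(y_j-y_i)\times g\|$. The *ray* of $c$ from $p_j$ is the line through $y_j$ with direction $R_jQ^\top g$, together with the predicted rotation $R_jQ^\top$ for camera $i$.

Given a scene and a noise level $\sigma>0$, a candidate is an *inlier* if its residual is at most $\sigma$, and a *decoy* otherwise. For cameras in $\mathbb B_1$, angular errors of at most $\sigma/4$ in $Q$ and $g$ give an inlier.

**Similarities.** A similarity acts by $\phi(R,y)=(OR,\,sOy+t)$, where $O\in\Gamma$ and $s\ne0$. It multiplies residuals by at most $\max\{1,|s|\}$. It is *normal* if $1/2\le|s|\le1$ and $\|t\|\le1$, and then $\phi p$ is a *normal copy* of $p$. For a parameter $\rho\in(0,1]$, it is *bounded* if $\rho/32\le|s|\le7/\rho$ and $\|t\|\le11/\rho$.

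**Definition 1 (Spread).** Six points $y_1,\dots,y_6$ are *$\rho$-stiff* if for all $u_1,\dots,u_6\in\mathbb R^3$ there are $s\in\mathbb R$ and $t\in\mathbb R^3$ with

$$\max_k\|u_k-sy_k-t\|\le\rho^{-1}\max_{k\le3<l}\|(y_k-y_l)\times(u_k-u_l)\| .$$

A scene with locations in $\mathbb B_1$ is *$(\eta,\rho)$-spread* if at most $\eta n$ cameras lie within $\rho$ of any one line, and all but $\eta n^6$ ordered sextuples of cameras are $\rho$-stiff.

Six points, no three collinear, are stiff for some $\rho$ unless they lie on a plane conic (Appendix A.6).

**Definition 2 (Admissible scene).** A scene is *admissible* if it is $(\eta,\rho)$-spread and the set $H$ of edges whose pools contain an inlier satisfies

$$e_H(X,V\setminus X)\ge\alpha d|X|\qquad\text{whenever }\eta n\le|X|\le n/2. \tag{1}$$

No assumption is made about the decoys. Some connectivity of $H$ is necessary, since disconnected parts could be moved independently.

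Call a camera *typical* if at most $2\eta d$ of its neighbors lie within $\rho/2$ of any one line.

**Definition 3 (Isolated scene).** An admissible scene $p$ is *isolated* if:

- (I1) inequality (1) holds for all $|X|\le n/2$;
- (I2) every camera is typical;
- (I3) for every camera $i$ and point $w\in\mathbb B_{500/\rho^2}$, at most $\eta d$ neighbors $j$ have a decoy on $(i,j)$ whose ray from $p_j$ passes within $\rho/2$ of $w$.

## 4 PoolDec: Alternating Among Lists, Votes, and Scenes

PoolDec maintains a tolerance $\tau$ and a nonempty list $\Sigma_i\subset\Gamma\times\mathbb B_3$ for each camera. A candidate *$\tau$-fits* two poses if its residual is at most $\tau$ and their locations lie in $\mathbb B_3$, at least $\rho/8$ apart. The separation excludes collapsed solutions. Set

$$\beta=\frac{\alpha^2}{100L},\qquad \xi=\min\Big\{\frac{\alpha\varepsilon}{100},\frac{\beta^{16}}{4^5}\Big\},\qquad \gamma=\frac{\alpha\xi}{2}.$$

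The constants $\tau_0,C_1,C_2$ below are fixed in Appendix A.4.

### 4.1 Lists → Votes: Enumerating the Neighbors' Evidence

Let $U$ be a set of candidates. A *partial scene* $q$ chooses $q_j\in\Sigma_j$ for some cameras $j$. Its vote for $x\in\Sigma_i$ is

$$v_i^q(x)=\frac1d\,\#\{j:\ q_j\text{ is defined and a candidate of }U\text{ on }(i,j)\ \tau\text{-fits }(x,q_j)\}.$$

There are exponentially many partial scenes, but their votes take few essentially different forms. Lemma A.5 computes a bounded family of *vote tables* $\tilde v$. For every $q$, some table satisfies $\max_x|\tilde v_i(x)-v_i^q(x)|\le\xi$ at all but $\xi n$ cameras.

### 4.2 Votes → Scenes: Selecting a Few Explanations

Let $\operatorname{val}_U(q)$ count the edges on which a candidate of $U$ $\tau$-fits $q$. Lemma A.6 uses the tables to find a scene from the lists whose value is at least half the maximum, minus $\xi dn$.

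Start with all candidates in $U$ and an empty set $Z$. Find such a scene, and stop if its value is below $\alpha dn/20$. Otherwise add it to $Z$, delete from $U$ the candidates that $\tau$-fit it, and repeat. There are at most $Ldn$ candidates, so

$$|Z|\le20L/\alpha. \tag{2}$$

This bound does not depend on the lengths of the lists.

### 4.3 Scenes → Lists: Regrowing by Triangulation

Let $\Psi$ be the finite set of maps $(R,y)\mapsto(R,2^my+w)$ with $m\in\mathbb Z$, $\rho/14\le2^m\le32/\rho$ and $w\in\mathbb Z^3\cap\mathbb B_{400/\rho^2}$. For every bounded similarity $\phi$, some $\psi\in\Psi$ makes $\psi\phi$ normal.

Start from $\Lambda_i=\{\psi q_i:\psi\in\Psi,\ q\in Z\}$ and $a=C_1\tau$. Repeat the following $\lceil4/\gamma\rceil$ times, simultaneously at all cameras.

1. Form the rays of all incident candidates from all listed poses of the neighbors.
2. For each ordered pair of nonparallel rays, form a *trial pose*. It has the rotation of the first ray and lies at the point of the first ray closest to the second.
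3. Put $b=352a/\rho$. Call a trial pose *heavy* if at least $\gamma^2d^2/2$ trial poses, counted with multiplicity, lie within $2b$ of it.
4. Add to $\Lambda_i$ a maximal set of heavy poses with pairwise distances above $4b$. Set $a=5b$.

An *atlas* assigns a list of poses to each camera.

> **Algorithm 1: PoolDec**
>
> **Input:** the graph, the pools, and the parameters $d,L,\alpha,\varepsilon,\rho,\sigma$.
>
> 1. Let $\tau$ be the largest number $2^m\sigma\le\tau_0$ with integer $m\ge1$. Let each $\Sigma_i$ be a $(\tau/100)$-net of $\Gamma\times\mathbb B_3$.
> 2. While $\tau>2\sigma$:
>    - Select $Z$ as in Section 4.2 and regrow $\Lambda_i$ as in Section 4.3.
>    - Replace $\Sigma_i$ by a $(\tau/200)$-net of the poses in $\Gamma\times\mathbb B_3$ within $C_2\tau$ of $\Lambda_i$. If there are none, use one arbitrary pose.
>    - Halve $\tau$.
> 3. Compute the vote tables for the set of all candidates, and output one atlas per table. Its list at $i$ is a maximal subset of $\{x\in\Sigma_i:\tilde v_i(x)\ge0.6\alpha\}$ with pairwise distances above $240\sigma/\rho$. Empty any list longer than $5L/\alpha$.

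### 4.4 Implementation and complexity

We count real arithmetic operations and charge $O(n^3)$ for a singular value decomposition. For fixed $L,\alpha,\varepsilon,\rho$, all lists have bounded length. Each round uses boundedly many decompositions and $O(nd^4)$ further operations. The total cost, including the postprocessing for Theorem 2, is

$$O\big((n^3+nd^4)\log(n/\sigma)\big). \tag{3}$$

## 5 Theory at a Glance

The proofs are in Appendix A. No constant below depends on $n$, $d$ or $\sigma$.

**Theorem 1 (Adversarial pools).** For every integer $L\ge1$ and $\alpha,\varepsilon\in(0,1)$ there is $\eta>0$, and for every $\rho\in(0,1]$ there are then $\lambda,C>0$, with the following property. On a $(d,\lambda)$-expander with pools of size at most $L$, and for $0<\sigma\le1/C$, PoolDec returns at most $C$ atlases with at most $5L/\alpha$ poses per camera.

For every admissible scene there are a normal copy $p$ and a returned atlas such that all but $\varepsilon n$ cameras $i$ satisfy:

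- (a) some pose listed at $i$ is within $C\sigma$ of $p_i$;
- (b) every pose $x$ listed at $i$ has at least $\alpha d/2$ neighbors $j$ with a candidate satisfying $r_c(x,p_j)\le3\sigma$.

Part (b) compares PoolDec with an oracle that knows the true poses of all other cameras. Every listed pose passes that oracle's voting test, up to a factor two in the vote count and three in the tolerance.

**Theorem 2 (Whole scenes).** For every integer $L\ge1$ and $\alpha\in(0,1)$ there is $\eta>0$, and for all $\rho,\kappa\in(0,1]$ there are then $\lambda,C>0$, with the following property. On a $(d,\lambda)$-expander with pools of size at most $L$, and for $0<\sigma\le n^{-\kappa}/C$, a deterministic algorithm of cost (3) returns at most $5L/\alpha$ scenes. Every isolated scene, after a bounded similarity, is within $Cn^\kappa\sigma$ of one returned scene at every camera.

With exact inliers, $\sigma$ can be taken arbitrarily small on the same graph, at logarithmic cost. Theorem 2 then also gives the directions of edges whose pools contain no correct candidate.

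Both theorems rely on the following result.

**Theorem 3 (Stable rigidity).** For every $\beta\in(0,1]$, every $\eta>0$ small enough in terms of $\beta$, and every $\rho\in(0,1]$, there are $\lambda,C>0$ with the following property. Let $y$ be $(\eta,\rho)$-spread locations on a $(d,\lambda)$-expander, and let $\tau>0$. Suppose that $u:V\to\mathbb R^3$ satisfies

$$\|(y_j-y_i)\times(u_j-u_i)\|\le\tau$$

on a set $F$ of at least $\beta dn$ edges. Then there are $s\in\mathbb R$, $t\in\mathbb R^3$ and a set $B\subseteq V$ spanning at least $\beta^4dn/4$ edges of $F$ such that $\|u_i-sy_i-t\|\le C\tau$ for all $i\in B$.

The assumptions hold in natural random models.

**Proposition 4 (Random models).** Let $\mu$ be a probability measure on $\mathbb B_1$ that gives zero mass to every line and every plane conic. For all $\eta>0$ and $L$ there are $\rho,C>0$ such that the following hold with probability tending to one as $n\to\infty$.

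- (a) Independent locations with law $\mu$ are $(\eta,\rho)$-spread.
- (b) Fix a $(d,\lambda)$-expander with $d\ge C\log n$, the rotations, a subgraph $H$ satisfying (I1), and arbitrary candidates. Then draw the locations independently from $\mu$ and add an inlier on each edge of $H$, keeping pool sizes at most $L$. The resulting scene is isolated.
- (c) If $\lambda$ is small in terms of $\eta$, and each pool contains an inlier independently with probability at least $1/2$, then (1) holds with $\alpha=1/8$.

Part (c) connects Theorem 1 to raw keypoint matches. Suppose that on every edge, a random pair of matches yields an inlier direction with probability at least $\theta$. For exact matches in general position, $\theta$ is about the square of their fraction. TriDE's two-match sampler with $L=\lceil1/\theta\rceil$ samples then satisfies (c), however the wrong matches were chosen.

| Result | Degree | Wrong measurements | Output |
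|---|---|---|---|
| ShapeFit, LUD, Cycle-Sync | $\gtrsim\sqrt{n\log n}$ | adversarial, vanishing fraction | one exact scene |
| TriDE | $\gtrsim\sqrt{n\log n}$ | random weak edges, with anchors and a support gap | exact directions |
| Theorem 1 | large constant | adversarial, any fixed fraction, subject to (1) | pose lists for $(1-\varepsilon)n$ cameras |
| Theorem 2, Proposition 4(b) | $\gtrsim\log n$ | independent of the locations, any fixed fraction, subject to (I1) | at most $5L/\alpha$ scenes, all cameras |

*Table 1: Sufficient conditions on random viewing graphs with random camera locations. Constant degree refers to random regular graphs.*

## 6 Examples

These examples explain the form of the results. They use known rotations, exact directions, and the complete graph with $d=n$.

**Lists per camera are necessary.** Draw two independent locations for each camera from a law as in Proposition 4. On each edge, list the four directions between the locations of its endpoints. All $2^n$ choices explain every edge, and with high probability almost all are admissible with $\alpha=1/2$. Two random choices differ at about half the cameras. Hence no bounded list of whole scenes can replace the atlases in Theorem 1.

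**The list size in Theorem 2 is optimal up to a constant.** Split the edges at random into $m$ classes. On each class, list the directions of $L$ new independent random scenes. By Proposition 4(b), all $mL$ scenes are isolated with high probability, with $\alpha=1/(4m)$. At least $L/(4\alpha)$ scenes must therefore be returned.

**Conics cannot be allowed in general.** Put the cameras on a circle at angles $\theta_i$, and give directions only across a balanced bipartition. Then (1) holds with $\alpha=1/4$. The direction of a chord depends only on $\theta_i+\theta_j$. Turning the two parts through opposite angles preserves every measurement and gives a continuum of dissimilar scenes. No bounded output covers them as $\sigma\to0$.

## 7 Conclusion and Limitations

For well-spread cameras on a strong expander, graph consistency alone reduces adversarial pools of translation directions to short lists of poses. It needs no triangles, trusted edges or majority of correct candidates.

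The result is theoretical. The required degree, the number of atlases and the constants in (3) are very large, and we have not implemented PoolDec. Polynomial dependence on $L$ remains open. Theorem 1 leaves an $\varepsilon$-fraction of cameras uncontrolled, while Theorem 2 needs isolation and loses a factor $n^\kappa$ in accuracy. Neither theorem covers long chains or geometric graphs with vanishing connection radius.

## References

[1] F. Chen, Y. Wang, Y. Shi. TriDE: Triangle-consistent translation directions for global camera pose estimation. arXiv:2605.06889, 2026.

[2] P. Hand, C. Lee, V. Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. *Comm. Pure Appl. Math.*, 2018.

[3] O. Özyeşil, A. Singer. Robust camera location estimation by convex programming. *CVPR*, 2015.

[4] G. Lerman, Y. Shi, T. Zhang. Exact camera location recovery by least unsquared deviations. *SIAM J. Imaging Sci.*, 2018.

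[5] S. Li, Y. Shi, G. Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. *NeurIPS*, 2025.

[6] Y. Sun, J. Zhuo, A. Mohan, Q. Huang. K-best transformation synchronization. *ICCV*, 2019.

[7] T. Birdal, M. Arbel, U. Şimşekli, L. Guibas. Synchronizing probability measures on rotations via optimal transport. *CVPR*, 2020.

[8] M. Cucuringu, H. Tyagi. An extension of the angular synchronization problem to the heterogeneous setting. arXiv:2012.14932.

[9] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.

[10] S. Srivastava, M. Tulsiani. List decoding expander-based codes up to capacity in near-linear time. arXiv:2504.20333, 2025.

[11] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.

[12] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

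[13] P. Anderson, S. B. Hopkins, A. Rajaraman, D. Steurer. Faster MAX-CUT on bounded threshold rank graphs. arXiv:2511.11499, 2025.

[14] E. D. Bolker, B. Roth. When is a bipartite graph a rigid framework? *Pacific J. Math.*, 1980.

[15] M. Krivelevich, A. Lew, P. Michaeli. Rigidity of expanders and pseudorandom graphs. arXiv:2608.21058, 2026.

[16] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

[17] J. Komlós, E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.*, 1996.

[18] B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B*, 1989.

## Appendix A. Theory: List Recovery for PoolDec

Section A.1 collects elementary facts. Section A.2 proves stable rigidity, and Section A.3 constructs the vote tables. Sections A.4 and A.5 prove the two recovery theorems. Section A.6 treats the random models.

### A.1 Notation and elementary facts

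Parameters are chosen in the following order. First $\eta$ is small in terms of $L,\alpha,\varepsilon$, or of $\beta$ in Theorem 3, and in particular $\eta\le\xi$. Constants denoted by $C$ may also depend on $\rho$, but never on $\lambda$. The parameter $\lambda$ is chosen last. The entries of $W-\mathbf 1\mathbf 1^\top/n$ show that $n\ge1/\lambda$ and $d\ge1/(2\lambda)$, so both are large.

The expander condition gives

$$\big|e_E(X,Y)-d|X||Y|/n\big|\le\lambda d\sqrt{|X||Y|}, \tag{4}$$

$$\#\{i:\ i\text{ has at least }(|X|/n+\theta)d\text{ neighbors in }X\}\le\lambda^2|X|/\theta^2 . \tag{5}$$

The sine of the angle between lines satisfies the triangle inequality, so

$$\|u\|\,\|v\times w\|\le\|v\|\,\|u\times w\|+\|w\|\,\|u\times v\|. \tag{6}$$

Moving two poses by at most $a$ each changes a residual by at most $(2+\|y_j-y_i\|)a$. This is at most $10a$ for locations in $\mathbb B_4$.

For an admissible scene, fewer than $\eta n$ cameras have $H$-degree below $\alpha d$. Otherwise $\lceil\eta n\rceil$ of them would violate (1).

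**Lemma A.1 (Local geometry).** Let $p$ be a normal copy of a spread scene. Typicality refers to the original scene.

- (a) All but $\eta n$ cameras are typical.
- (b) Let $i$ be typical and let $D$ contain at least $\theta d$ of its neighbors, where $\theta\ge8\eta$. Then at least $\theta^2d^2/2$ pairs $(j,k)\in D^2$ are *wide*: both baselines from $i$ have length at least $\rho/4$, and the sine of their angle is at least $\rho/4$.
- (c) Let $(j,k)$ be wide at $i$ and let $a\le\rho^2/768$. Take candidates on $(i,j)$ and $(i,k)$ with residual at most $a$ on $p$, and poses $x_j,x_k$ within $a$ of $p_j,p_k$. Their rays give a trial pose within $352a/\rho$ of $p_i$.
- (d) Let $i$ be typical and $a\le\rho/8$. Let $x,x'$ be poses, with $x'$ located in $\mathbb B_3$. Suppose that more than $2\eta d$ neighbors $j$ have a candidate $c$ with both $r_c(x,p_j)\le a$ and $r_c(x',p_j)\le a$. Then $x$ and $x'$ are within $80a/\rho$.

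*Proof.* (a) There is a family of $C$ lines such that the $(\rho/2)$-neighborhood of any line, restricted to $\mathbb B_1$, lies in the $\rho$-neighborhood of a member. Apply (5) with $\theta=\eta$ to each member. At most $C\lambda^2n/\eta\le\eta n$ cameras are atypical.

(b) In the original scene, choose $y_j$ farther than $\rho/2$ from $y_i$. Then choose $y_k$ farther than $\rho/2$ from the line through $y_i$ and $y_j$. Each choice has at least $3\theta d/4$ options. Baselines have length at most $2$, so the sine is at least $\rho/4$. A normal similarity preserves angles and at most halves lengths.

(c) Each ray passes within $11a$ of $y_i$ and predicts $R_i$ within $11a$. The sine of its angle with the true baseline is at most $48a/\rho$. The unit ray directions $e_1,e_2$ therefore satisfy $\|e_1\times e_2\|\ge\rho/8$.

The rays are within $22a$ of each other. So the trial location $w$ has $\|(w-y_i)\times e_1\|\le11a$ and $\|(w-y_i)\times e_2\|\le33a$. By (6), $\|w-y_i\|\le352a/\rho$.

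(d) The rotations differ by at most $2a$. Let $w,w'$ be the locations, and suppose that $\|w-w'\|>80a/\rho$. For each neighbor $j$ in the hypothesis, the ray direction $e$ satisfies $\|(w-w')\times e\|\le2a$ and $\|(y_j-w')\times e\|\le a$. Since $\|y_j-w'\|\le5$, (6) bounds the distance from $y_j$ to the line through $w,w'$ by

$$10a/\|w-w'\|+a\le\rho/4.$$

This contradicts typicality. ∎

**Lemma A.2 (Growth).** Fix a spread scene, and let $F\subseteq E$ be a graph on $A\subseteq V$. Suppose that every partition of $A$ into two parts of size at least $\zeta n$ is crossed by at least $hdn$ edges of $F$, where $h\ge16\eta$. Start from $X_0\subseteq A$ with $|X_0|\ge\zeta n$. Obtain $X_{t+1}$ by adding to $X_t$ every typical camera with at least $hd/2$ $F$-neighbors in $X_t$. Then $|A\setminus X_T|<\zeta n$ for $T=\lceil8/h\rceil$.

*Proof.* While $|A\setminus X_t|\ge\zeta n$, at least $hdn$ edges cross. Outside vertices meeting fewer than $hd/2$ of them account for at most $hdn/2$. Degrees are at most $2d$, so at least $hn/4$ outside vertices reach the threshold. More than $hn/8$ of these are typical. This cannot happen $T$ times. ∎

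The next lemma uses the familiar device of maximizing a density to find an expanding subgraph; compare [17].

**Lemma A.3 (Expanding piece).** If $F\subseteq E$ has at least $\beta dn$ edges and $\lambda\le\beta$, then some $A\subseteq V$ spans at least $\beta^4dn/2$ edges of $F$ and satisfies

$$e_F(X,A\setminus X)\ge\beta^2d|X|/8\qquad\text{for all }X\subseteq A\text{ with }|X|\le|A|/2. \tag{7}$$

*Proof.* Let $f(A)$ count the edges of $F$ inside $A$. Choose a nonempty $A$ maximizing

$$\Phi(A)=\frac{f(A)-\lambda d|A|/2}{|A|^{3/2}}.$$

We have $\Phi(A)\ge\Phi(V)\ge\beta d/(2\sqrt n)$, while (4) gives $\Phi(A)\le d\sqrt{|A|}/(2n)$. Hence $|A|\ge\beta^2n$ and $f(A)\ge\beta^4dn/2$. By maximality,

$$e_F(X,A\setminus X)\ge\Phi(A)\big(|A|^{3/2}-|X|^{3/2}-|A\setminus X|^{3/2}\big)\ge\tfrac14\Phi(A)|X|\sqrt{|A|}.$$

This gives (7). ∎

### A.2 Stable rigidity

The graph $F$ may have no short cycles. We find rigid copies of $K_{3,3}$ in a dense auxiliary graph, built at the scale of the best available alignment. They improve that alignment unless it is already of order $\tau$.

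*Proof of Theorem 3.* Take $A$ from Lemma A.3, and set

$$\beta_1=\beta^4/4,\qquad\zeta=\beta_1^9/2,\qquad h=\beta^2\zeta/8,\qquad T=\lceil8/h\rceil .$$

Require $\eta\le h/16$. Every $B\subseteq A$ with $|A\setminus B|\le\zeta n$ spans at least $\beta_1dn$ edges of $F$. Define

$$r=\inf_{B,s,t}\ \max_{i\in B}\|u_i-sy_i-t\|,$$

where $B$ ranges over these sets. Choose $\delta>0$ with $150\delta\rho^{-2}(40/\rho^2)^T<1$. It suffices to prove $r\le\tau/\delta$.

Suppose that $r>\tau/\delta$. Subtracting $sy+t$ from $u$ does not change the hypothesis or the value of $r$. We may therefore assume that $\|u_i\|\le2r$ on one such set $B$.

*Step 1: a dense auxiliary graph.* Partition $B$ into at most $N=N(\delta)$ cells, on each of which $y$ has diameter at most $\delta$ and $u$ has diameter at most $\delta r$. Call $(i,j)\in B^2$ *linked* if an edge of $F$ joins their cells. Comparison with that edge gives

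$$\|(y_j-y_i)\times(u_j-u_i)\|\le\tau+8\delta r+4\delta r\le13\delta r. \tag{8}$$

Sum (4) over the ordered pairs of cells joined by an edge of $F$. The error terms total at most $\lambda dNn$. Thus there are at least $(2\beta_1-\lambda N)n^2\ge\beta_1n^2$ linked pairs.

*Step 2: alignment on a small linear set.* Two applications of Jensen's inequality give at least $\beta_1^9n^6$ sextuples $(i_1,\dots,i_6)$ with $(i_k,i_l)$ linked whenever $k\le3<l$. Discard those that are not stiff and those with $\|y_{i_1}-y_{i_2}\|\le\rho$. This removes at most $2\eta n^6$, so at least $\zeta n^6$ remain. Fix the first five entries so that the set $X_0$ of possible sixth entries has size at least $\zeta n$.

By (8) and stiffness, each of these sextuples has a map $y\mapsto sy+t$ that approximates $u$ on it within $13\delta r/\rho$. Any two such maps differ by at most $26\delta r/\rho$ at both $y_{i_1}$ and $y_{i_2}$. Their scales therefore differ by at most $52\delta r/\rho^2$, and the maps differ by at most $130\delta r/\rho^2$ on $\mathbb B_1$. Fix one of them and put $v_i=u_i-sy_i-t$. Then

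$$\|v_i\|\le a_0:=150\delta r/\rho^2\qquad\text{for }i\in X_0.$$

*Step 3: propagation.* Grow $X_0$ inside $A$ by Lemma A.2, which applies by (7). Suppose that $\|v\|\le a$ on the current set, where $a\ge a_0\ge\tau$. A newly added camera $i$ has a wide pair of $F$-neighbors in that set, by Lemma A.1(b). For each of the two unit baseline directions $e$,

$$\|v_i\times e\|\le4\tau/\rho+a\le5a/\rho.$$

Hence (6) gives $\|v_i\|\le40a/\rho^2$. After $T$ steps, all but $\zeta n$ vertices of $A$ satisfy $\|v_i\|\le(40/\rho^2)^Ta_0<r$. This contradicts the definition of $r$. ∎

**Lemma A.4 (Shared candidates align scenes).** Fix $\beta\in(0,1]$, with $\eta$ small in terms of $\beta$. Let $p$ be spread and let $q$ have locations in $\mathbb B_3$. Suppose that at least $\beta dn$ edges carry a candidate that has residual at most $\tau$ on $p$ and $\tau$-fits $q$. If $0<\tau\le1/C$, then for some bounded similarity $\phi$, at least $\beta^{16}n/4^5$ cameras have $q_i$ within $C\tau$ of $\phi p_i$.

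*Proof.* Write $q_i=(S_i,z_i)$, and let $F$ be the given set of edges. The matrices $O_i=S_iR_i^\top$ satisfy $\|O_i-O_j\|\le2\tau$ on $F$.

Take $A$ from Lemma A.3. For $f:A\to\mathbb R$ with median $m$, integrating (7) over level sets gives

$$\sum_{i\in A}|f_i-m|\le\frac8{\beta^2d}\sum_{ij\in F,\ i,j\in A}|f_i-f_j|.$$

Apply this to the nine entries of $O_i$, and use Markov's inequality. After deleting at most $\beta^4n/8$ vertices of $A$, all remaining $O_i$ lie within $C\tau$ of one of them, say $O\in\Gamma$. These vertices span a set $F'\subseteq F$ of at least $\beta^4dn/4$ edges.

Put $u_i=O^\top z_i$. On an edge of $F'$ with shared candidate $(Q,g)$, the cross products of $y_j-y_i$ and of $u_j-u_i$ with $R_ig$ both have norm at most $C\tau$. By (6), $\|(y_j-y_i)\times(u_j-u_i)\|\le C\tau$.

Apply Theorem 3 to $F'$, and drop from $B$ any vertex not incident to $F'$. The set $B$ spans at least $\beta^{16}dn/4^5$ edges, so $|B|\ge\beta^{16}n/4^5$. On $B$, the pose $q_i$ is within $C\tau$ of $(OR_i,sOy_i+t)$ for some fixed $s,t$.

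It remains to bound $s$ and $t$. An edge of $F'$ inside $B$ gives $\rho/8\le2|s|+2C\tau$, so $|s|\ge\rho/32$ for small $\tau$. Since $|B|>\eta n$, two of its cameras are more than $\rho$ apart in $p$. Thus $|s|\rho\le6+2C\tau\le7$. Finally, $\|t\|\le4+|s|\le11/\rho$. ∎

### A.3 Vote tables and selection

**Lemma A.5 (Vote tables).** Suppose that the lists have length at most $k$ and that $\lambda$ is small in terms of $k$ and $\xi$. Then tables with the property in Section 4.1 can be computed from $k^2$ singular value decompositions. Their number is bounded in terms of $k$ and $\xi$.

*Proof.* We first show that if $0\le M\le W$ entrywise and $\lambda\le\theta^2/4$, then $M$ has at most $16/\theta^4$ singular values of size at least $\theta$.

Suppose there are $r\ge1$ of them. Let $u_i,w_j\in\mathbb R^r$ be the rows of the matrices of corresponding left and right singular vectors. Then

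$$\sum_i u_iu_i^\top=\sum_j w_jw_j^\top=I_r,\qquad \sum_{i,j}M_{ij}\langle u_i,w_j\rangle\ge\theta r.$$

Set $P_i=u_iu_i^\top/\|u_i\|$ and $P'_j=w_jw_j^\top/\|w_j\|$, taking zero for a zero row. Cauchy–Schwarz, the bound $\|W\|\le2$, and expansion give

$$\theta^2r^2\le2r\sum_{i,j}W_{ij}\langle P_i,P'_j\rangle\le2r\Big(\frac1n\Big\langle\sum_iP_i,\sum_jP'_j\Big\rangle+\lambda r\Big).$$

Both matrix sums are positive semidefinite. The first has trace $\sum_i\|u_i\|\le\sqrt{nr}$. The second has norm at most $\sqrt n$, because $\sum_jx^\top P'_jx\le\sum_j|\langle w_j,x\rangle|\le\sqrt n$ for unit $x$. Hence $\theta^2r\le2\sqrt r+2\lambda r$, which proves the claim.

Now pad the lists to length $k$ by repetition. Let $M^{lm}_{ij}=1/d$ if a candidate of $U$ on $(i,j)$ $\tau$-fits the $l$th pose of $i$ and the $m$th pose of $j$, and let it be zero otherwise. Let $f^m$ indicate the cameras where $q$ uses the $m$th pose. The vector of votes for the $l$th poses is $\sum_mM^{lm}f^m$.

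For each $M^{lm}$, consider the span of the right singular vectors with singular value at least $\theta$. Take a $(\theta\sqrt n)$-net of the ball of radius $\sqrt n$ in this space. The net has bounded size, and the image of some net point is within $3\theta\sqrt n$ of $M^{lm}f^m$.

Each choice of one net point per matrix gives a table. For the right choice, the total squared error is at most $9k^3\theta^2n$. Taking $9k^3\theta^2=\xi^3$ leaves at most $\xi n$ cameras with an error above $\xi$. ∎

**Lemma A.6 (Selection).** From these tables one can compute a scene from the lists with value at least $\frac12\max\operatorname{val}_U-\xi dn$.

*Proof.* Let $q$ be optimal and consider its table. Choose $x_i$ to maximize $\tilde v_i$, and then choose $x'_j$ to maximize $v_j^x$. Votes are at most $2$ and fitting is symmetric, so

$$\sum_jv_j^x(x'_j)\ge\sum_jv_j^x(q_j)=\sum_iv_i^q(x_i)\ge\frac{2\operatorname{val}_U(q)}d-4\xi n.$$

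Let each camera choose $x_i$ or $x'_i$ by an independent fair coin. The expected value is at least $d/4$ times the left side. Fix the coins by conditional expectations. Do this for every table and keep the best scene. ∎

### A.4 Deterministic list recovery

*Proof of Theorem 1.* Say that lists *cover at accuracy $a$* if every admissible scene has a normal copy within $a$ of the lists at all but $\xi n$ cameras. We prove by induction that the $\Sigma_i$ have bounded length and cover at accuracy $\tau/100$. The initial nets satisfy this.

*Selection retains part of every admissible scene.* Fix an admissible scene and a covered normal copy $p$. Round its covered poses to the lists, obtaining a partial scene $q$.

The graph $H$ has at least $(1-\eta)\alpha dn/2$ edges. At most $2\xi dn$ of them touch an uncovered camera. By Lemma A.1(a), at most $4\eta dn$ have length below $\rho/4$ in $p$. At least $0.4\alpha dn$ edges remain. Choose one inlier on each. It $\tau$-fits $q$, since $\sigma+\tau/10\le\tau$ and $\tau_0$ is small.

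When selection stops, Lemma A.6 gives

$$\max\operatorname{val}_U\le2(\alpha/20+\xi)dn\le0.2\alpha dn.$$

So at least $0.2\alpha dn$ of the chosen inliers have been deleted. By (2), one scene in $Z$ is fitted by at least $\beta dn$ of them. Apply Lemma A.4 to the original admissible scene, and then apply a suitable map in $\Psi$. For a constant $C_1\ge1$, the initial lists $\Lambda_i$ are within $C_1\tau$ of some normal copy at $\xi n$ or more cameras.

*Regrowth restores coverage.* Use Lemma A.2 with $F=H$, $\zeta=\xi$ and $h=2\gamma$. Suppose that a typical camera has at least $\gamma d$ $H$-neighbors whose lists are accurate to $a$. By Lemma A.1(b,c), at least $\gamma^2d^2/2$ of its trial poses lie within $b$ of its true pose. They are all heavy, so some retained pose is within $5b$ of the true one.

After $T=\lceil4/\gamma\rceil$ rounds, the lists cover at accuracy $C_2\tau$, where $C_2=C_1(1760/\rho)^T$. Choose $\tau_0$ so that Lemma A.4 applies and $C_2\tau_0\le\rho^2/768$. The new nets cover at accuracy $\tau/200$, as the induction requires.

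*The lists stay bounded.* If the lists have length at most $M$, a camera has at most $(2dLM)^2$ trial poses. The balls of radius $2b$ around the added poses are disjoint, so at most $8(LM/\gamma)^2$ poses are added. Regrowth always starts from length at most $20L|\Psi|/\alpha$ and lasts $T$ rounds. Taking nets multiplies the length by a constant independent of $\tau$.

One bound $k$ therefore holds at every tolerance, and it does not depend on $\lambda$. We can now choose $\lambda$ small enough for Lemma A.5. This completes the induction.

*The output.* At $\tau=2\sigma$, take $p$ and its rounding $q$ as above, and consider the table for $q$. Discard the cameras that are uncovered, are atypical, have $H$-degree below $\alpha d$, have table error above $\xi$, or have more than $\alpha d/8$ uncovered neighbors. Their number is at most $(2\xi+2\eta+16\xi/\alpha)n\le\varepsilon n$.

At any other camera, $v_i^q(q_i)\ge\alpha-\alpha/8-2\eta\ge0.8\alpha$. So $q_i$ passes the threshold, and some selected pose is within $240\sigma/\rho$ of it. Every selected pose has $v_i^q(x)\ge0.6\alpha-\xi\ge\alpha/2$. Replacing $q_j$ by $p_j$ raises the supporting residuals to at most $3\sigma$. This proves (a) and (b), provided that the list is not emptied.

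For each selected pose, choose one supporting candidate on each of at least $\alpha d/2$ edges. By Lemma A.1(d), two of these sets share at most $2\eta d$ candidates. If there were $m=\lfloor5L/\alpha\rfloor+1$ selected poses, the union of their sets would have size at least

$$m\alpha d/2-m^2\eta d>2Ld$$

for small $\eta$. A camera has at most $2Ld$ incident candidates, so this is impossible. ∎

### A.5 Recovery of every camera

**Lemma A.7 (Votes identify an isolated pose).** Let $p$ be the image of an isolated scene under a bounded similarity, and let $\sigma\le a\le1/C$. Let $x$ be located in $\mathbb B_3$. Suppose that at least $4\eta d$ neighbors $j$ of $i$ have a pose $x_j$ within $a$ of $p_j$ and a candidate with $r_c(x,x_j)\le a$. Then $x$ is within $Ca$ of $p_i$.

*Proof.* Undo the similarity. The location of $x$ moves into $\mathbb B_{500/\rho^2}$, and the candidates satisfy $r_c(x,p_j)\le Ca\le\rho/8$. By (I3), at most $\eta d$ of them are decoys. Apply Lemma A.1(d) to the others, with $x'=p_i$. ∎

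*Proof of Theorem 2.* Run PoolDec with $\varepsilon=\alpha/16$. Turn each atlas into a scene by choosing any listed pose at each camera. For an empty list, use any pose located in $\mathbb B_3$.

Fix an isolated scene, and let $p$ be its normal copy from Theorem 1. By that theorem and Lemma A.7, one of our scenes is within $C\sigma$ of $p$ outside a set $Y_0$ of at most $\alpha n/16$ cameras.

*Step 1: correction.* Let $Y_{t+1}$ be the set of cameras with at least $\alpha d/8$ neighbors in $Y_t$. By (5), $|Y_{t+1}|\le(16\lambda/\alpha)^2|Y_t|$. Hence $Y_{T_1}$ is empty for

$$T_1=\Big\lceil\frac{\log n}{2\log(\alpha/(16\lambda))}\Big\rceil .$$

Apply $T_1$ simultaneous correction rounds to each scene, starting with $a=C\sigma$. Each camera forms trial poses from its neighbors' current poses. It moves to one that is $(4000a/\rho)$-fitted by candidates on at least $\alpha d/2$ edges, if there is one.

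Suppose that the cameras outside $Y_t$ are accurate to $a$, and let $i\notin Y_{t+1}$. By (I1) and (I2), camera $i$ has at least $\alpha d/2$ inlier edges of length at least $\rho/4$ to accurate neighbors. Lemma A.1(b,c) shows that an acceptable trial pose exists. Every acceptable pose has at least $3\alpha d/8$ accurate supporters, so Lemma A.7 makes it accurate to $Ca$. Replace $a$ by $Ca$ and continue. We obtain a scene $q$ within $a_1=C^{T_1+1}\sigma$ of $p$ at every camera.

*Step 2: shortening the list.* For a corrected scene $x$, let $S(x)$ be the set of candidates that $11a_1$-fit it. Let $F(x)$ be the graph of their edges. Keep $x$ only if $F(x)$ has minimum degree at least $\alpha d/2$ and second smallest Laplacian eigenvalue $\nu\ge\alpha^2d/16$.

We use Cheeger's inequality [18]. In a graph of maximum degree $\Delta$, the least ratio $\iota=e(X,V\setminus X)/|X|$ over $0<|X|\le n/2$ satisfies $\nu/2\le\iota\le\sqrt{2\Delta\nu}$. The graph $F(q)$ contains $H$ except for at most $2\eta d$ edges per camera. It has $\iota\ge\alpha d/2$, so $q$ is kept. Conversely, every kept scene has $\iota\ge\alpha^2d/32$.

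Put $\beta_2=\alpha^2/(72L^2)$. Output a maximal family of kept scenes whose sets $S(x)$ have pairwise intersections of size at most $\beta_2Ldn$. Each set has at least $\alpha dn/4$ elements. For $m=\lfloor5L/\alpha\rfloor+1$, the union of $m$ of them would have size at least

$$(m\alpha/4-m^2\beta_2L/2)\,dn>Ldn.$$

So at most $5L/\alpha$ scenes are returned.

*Step 3: an accurate scene survives.* If $q$ is not returned, it shares candidates on at least $\beta_2dn$ edges with a returned scene $x$. These candidates have residual at most $42a_1$ on the original isolated scene. By Lemma A.4, $x$ is within $Ca_1$ of a bounded-similarity image of that scene on at least $\zeta n$ cameras, where $\zeta=\min\{\beta_2^{16}/4^5,\alpha/16\}$.

Apply Lemma A.2 to $F(x)$ with $h=\alpha^2\zeta/32$, using Lemma A.7 at each step. All but $\alpha n/16$ cameras of $x$ are then accurate to $Ca_1$.

Restart the sequence $Y_t$ from the remaining cameras. A camera outside $Y_{t+1}$ has at least $3\alpha d/8$ $F(x)$-neighbors outside $Y_t$. So $T_1$ further applications of Lemma A.7 show that every camera of $x$ is accurate to $C^{2T_1+2}\sigma$.

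The constant $C$ does not depend on $\lambda$. For small $\lambda$, the last bound is at most $C^4n^\kappa\sigma$. The assumed upper bound on $\sigma$ keeps every accuracy above within the ranges required by Lemmas A.1, A.4 and A.7. ∎

### A.6 Probabilistic ingredients

*Proof of Proposition 4.* We first show that six points, no three collinear and not all on a plane conic, are $\rho$-stiff for some $\rho>0$. By finite-dimensional linear algebra, it suffices to show that

$$(y_k-y_l)\times(u_k-u_l)=0\qquad(k\le3<l)$$

forces $u=sy+t$.

Suppose that a four-cycle of this $K_{3,3}$ is nonplanar. Its four edge vectors satisfy only one linear relation, so the differences of $u$ along it are a common multiple of those of $y$. Each remaining vertex is joined to two vertices of the cycle and is not collinear with them. Hence $u=sy+t$ everywhere.

Otherwise all six points are coplanar, and the differences of $u$ are parallel to their plane. A quarter turn converts $u$ into an infinitesimal motion of the planar bar framework $K_{3,3}$. Such a framework has only trivial infinitesimal motions unless its joints lie on a conic [14]. The trivial motions correspond to $u=sy+t$.

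(a) Almost surely, no three of six samples from $\mu$ are collinear. The first five then lie on at most one conic, which the sixth misses. For small $\rho$, a random sextuple is therefore $\rho$-stiff with probability at least $1-\eta/2$.

The lines meeting a fixed ball form a compact family, and each has mass zero. After decreasing $\rho$, every $2\rho$-neighborhood of a line thus has mass at most $\eta/(4L)$. Choose a finite family of such neighborhoods so that each $\rho$-neighborhood of a line, restricted to $\mathbb B_1$, lies in one of them. The law of large numbers, applied to this family and to sextuples, proves (a).

(b) Condition (I1) holds by assumption. A camera has at most $2d$ neighbors, so the expected number in one of the chosen neighborhoods is at most $\eta d/2$. By Chernoff's bound, this number exceeds $\eta d$ with probability at most $e^{-\eta d/6}$. A union bound proves (I2).

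For (I3), take a $(\rho/2)$-net of $\mathbb B_{500/\rho^2}$. Every decoy is one of the candidates fixed in advance, so its ray direction $e$ is also fixed. Its ray from $p_j$ passes within $\rho$ of a net point $w$ exactly when $y_j$ is within $\rho$ of the line $w+\mathbb Re$. For a given neighbor, the probability that this happens for some fixed candidate is at most $\eta/4$. These events are independent across neighbors, so the same Chernoff and union bounds apply.

(c) For $\eta n\le|X|\le n/2$ and $\lambda\le\sqrt\eta/8$, (4) gives $e_E(X,V\setminus X)\ge3d|X|/8$. The expected number of inlier edges in this cut is at least $3d|X|/16$. The probability that there are fewer than $d|X|/8$ is at most $e^{-\eta dn/96}$. Since $d\ge1/(2\lambda)$, small $\lambda$ ensures $\eta d\ge200$. A union bound over at most $2^n$ sets leaves failure probability at most $e^{-n}$. ∎
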